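# A CONVERSION LAW BETWEEN ADVERSARIAL LIES AND SYMMETRIC QUERY NOISE, AND THE RELIABILITY OF EVERY TOTAL FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how reliably a problem on $k$ hidden bits can be solved from $N$ adaptive noisy readings. For flip probability $\eta\in(0,1/2)$, put $\psi(s)=-\log\big(\eta^{s}(1-\eta)^{1-s}+\eta^{1-s}(1-\eta)^{s}\big)$. We prove that for every nontrivial finite search problem, the optimal error exponent of policies that do not know $N$ is $\psi(s)$, where $s$ is the fraction of adversarial lies that a horizon-free questioner can tolerate. The law allows promises and multiple correct outputs, and it extends to all symmetric binary-input channels with mutually absolutely continuous laws. For every nonconstant total function $f$ under bit flips, we determine the minimax error with known $N$ up to a polynomial factor:
$$R^\star(N)=N^{O(1)}\exp\big\{-N\psi\big(1/(1+\mathrm{fbs}(f))\big)\big\},$$
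where fbs is fractional block sensitivity. We obtain the same precision for comparison sorting and selection on at least four items, and for adaptive paired-only audits against any finite class of alternatives. Knowing the budget does not improve the exponent in these cases. It does for an explicit total search problem at small noise.

## 1 INTRODUCTION

A noisy computation reads hidden bits one at a time, and each reading may be wrong. Given $N$ readings, an algorithm must decide which bits to reread and which to trust. Its worst-case error decays exponentially in $N$. The optimal exponent sets the price of each additional digit of confidence.

Consider the parity of two bits under flip probability $\eta$. Splitting the budget evenly gives exponent $\psi(1/2)/2$. In a study of audits that store only differences of responses, Anonymous (2027) shows that the best adaptive exponent is $\psi(1/3)$. That paper observes that the same number governs three-message feedback coding (Berlekamp, 1964; Burnashev, 2022), although the two problems have different states, actions and losses. Why should their exponents agree? And what replaces $1/3$ for an arbitrary function, or for an audit with many alternatives?

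The fraction comes from a game with no probability in it. In both problems, a questioner can overcome an adversary who lies in just under one third of the answers. Theorem 1 shows that this explanation is general. For every finite search problem, the lie threshold of horizon-free questioners determines the exponent of horizon-free policies at every noise level. The threshold with a known number of questions bounds the exponent with a known budget.

For total functions, Theorem 3 shows that both thresholds equal $1/(1+\mathrm{fbs}(f))$, and it goes beyond the exponent. We construct a questioner against whom only polynomially many answer sequences are nearly optimal. This determines the error probability up to a polynomial factor. At fixed $f$ and $\eta$, the smallest budget giving error at most $\delta$ is therefore
$$\frac{\log(1/\delta)}{\psi\big(1/(1+\mathrm{fbs}(f))\big)}+O\big(\log\log(1/\delta)\big)\qquad(\delta\downarrow0).\tag{1}$$
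Theorem 6 solves adaptive auditing against any finite alternative class to the same precision. Anonymous (2027) treats such classes only for fixed designs. Proposition 7 shows that the two thresholds can differ when several outputs are correct.

Earlier general characterizations express the adaptive exponent as the value of a differential game. Section 7 compares them, and earlier work on lies, with the results here.

## 2 ONE QUERY PROBLEM AND TWO KINDS OF ERROR

A *search problem* has a domain $\mathcal X\subseteq\{0,1\}^k$ and a finite set of outputs. Each input has at least one correct output. To exclude the trivial case, we assume that no output is correct for all inputs. The problem is a *function* if the correct output is unique, and it is *total* if $\mathcal X=\{0,1\}^k$. Any finite family of yes–no questions fits this form, with one coordinate per question.

**Random errors.** Reading coordinate $i$ of input $x$ returns a fresh sample with density $p_{x_i}$. We call the channel *symmetric* if the two laws are distinct, mutually absolutely continuous, and exchanged by a measurable involution. Bit flips and Gaussian noise are examples. Put
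$$\lambda(s)=\int p_0^{1-s}p_1^{s},\qquad \psi(s)=-\log\lambda(s).$$
The function $\psi$ is strictly concave, symmetric about $1/2$, and zero at $0$. For bit flips it is the function in the abstract, and we write $\omega=\log((1-\eta)/\eta)$.

Policies may adapt and randomize. Risk is the maximum over inputs of the probability of a wrong output. Let $R^\star(N)$ be the minimax risk with $N$ readings, when $N$ is known. A *horizon-free* policy uses one sampling rule and announces an output after every reading. Its exponent is $\liminf_N -N^{-1}\log(\text{risk at time }N)$. Let $E_{\rm any}$ be the supremum of these exponents.

**Adversarial errors.** A deterministic questioner $\sigma$ asks for coordinates, and a responder answers with arbitrary bits. After $t$ answers, let $\ell(y)$ be the number that contradict $y$, and define
$$L=\max_v\ \min\{\ell(y):y\in\mathcal X,\ v\text{ is wrong for }y\}.\tag{2}$$
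A maximizing output is correct whenever fewer than $L$ lies were told. Write $L(a)$ for the value on the answer string $a$, and let $L_\sigma(t)$ be its minimum over strings of length $t$. The two lie thresholds are
$$s_{\rm any}=\sup_\sigma\liminf_{t}\frac{L_\sigma(t)}t,\qquad s_{\rm hor}=\limsup_t\max_\sigma\frac{L_\sigma(t)}t .$$
They satisfy $1/(2k)\le s_{\rm any}\le s_{\rm hor}\le1/2$. Cycling through the coordinates gives the first bound. A responder who alternates answers on each coordinate gives the last.

**The identity that connects them.** For $0<s\le1/2$ and a bit $b$, let $q_b=p_b^{1-s}p_{1-b}^{s}/\lambda(s)$ and $Z^b=\log(p_b/p_{1-b})$. For either bit $c$,
$$\frac{p_c}{q_b}=\lambda(s)\exp\big\{(s-\mathbf 1_{c\ne b})Z^b\big\}.\tag{3}$$
By symmetry, the law of $Z^b$ under $q_b$ does not depend on $b$. It has mean $\psi'(s)\ge0$. Its variance is finite, because its moment generating function $\lambda(s-u)/\lambda(s)$ is finite near $u=0$.

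## 3 THE CONVERSION LAW FOR EVERY SEARCH PROBLEM

**Theorem 1 (Lies determine reliability).** *For every search problem and every symmetric channel,*
$$E_{\rm any}=\psi(s_{\rm any}),$$
*and*
$$\psi(s_{\rm any})\le\liminf_N-\tfrac1N\log R^\star(N)\le\limsup_N-\tfrac1N\log R^\star(N)\le\psi(s_{\rm hor}).$$

**Answering each question by a sequential test.** Fix a questioner $\sigma$ and a threshold $K>0$. When $\sigma$ asks for coordinate $i$, read it repeatedly until the log-likelihood ratio of these new readings has absolute value at least $K$. Give the favored bit to $\sigma$. At any time, announce a maximizer of (2) for the answers completed so far.

**Lemma 2 (Simulation).** *For $0<s<1/2$, the risk of this policy after $N$ readings is at most*
$$e^{K}\lambda(s)^N\sum_{t=0}^N\Gamma^t\sum_{a\in\{0,1\}^t}e^{K(st-L(a))},\tag{4}$$
*where $\Gamma=O(K)$ as $K\to\infty$ for fixed $s$ and channel. For bit flips with $K$ a multiple of $\omega$, one may take $\Gamma=1$.*

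*Proof.* Write $\lambda=\lambda(s)$. Consider one test, with length $T$, and let $\Lambda_n$ be the sum of its first $n$ values of $Z^b$. If the true bit is $c$, let $g_{c,b}(n)$ be the probability that the test ends at reading $n$ with answer $b$. By (3),
$$\sum_n\lambda^{-n}g_{c,b}(n)=\mathbb E_{q_b}\big[e^{(s-\mathbf 1_{c\ne b})\Lambda_T};\ \Lambda_T\ge K\big]\le\Gamma e^{K(s-\mathbf 1_{c\ne b})},$$
where $\Gamma=\max\{1,\mathbb E_{q_b}[e^{s(\Lambda_T-K)};\Lambda_T\ge K]\}$. Taking $b=c$ in (3) also shows that the test is still running after $n$ readings with probability at most $\lambda^ne^K$.

Fix an input $y$ and a string $a$ of length $t$. The string determines the questions. Consider the event that the completed answers at time $N$ are exactly $a$. Its probability is a convolution of $t$ completed tests and one running test, so it is at most $\lambda^Ne^K\Gamma^te^{K(st-\ell(y))}$. If the output on $a$ is wrong for $y$, then $\ell(y)\ge L(a)$. Summing over $a$ gives (4).

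The overshoot $\Lambda_T-K$ is at most the last increment. Wald's identity and $\mathbb E_{q_b}e^{sZ^b}=1/\lambda$ therefore give $\Gamma\le\mathbb E_{q_b}T/\lambda$. The walk has positive drift, so $\mathbb E_{q_b}T=O(K)$. In the stated bit-flip case there is no overshoot. □

Take $s<s'<s_{\rm any}$. Some questioner has $L(a)\ge s'|a|-B$ for all $a$ and some constant $B$. Choose $K$ with $2\Gamma e^{-K(s'-s)}<1$. Then (4) is $O(\lambda(s)^N)$, and the policy is horizon-free. This proves both lower bounds on exponents in Theorem 1.

**Why noise can imitate a liar.** Fix any policy and any responder. Feed the policy's queries to the responder, and let $b_j$ be its $j$th answer. Under an auxiliary law $\mathbb Q$, draw the $j$th reading from $q_{b_j}$. By (3), on the history up to time $t$,
$$\log\frac{d\mathbb P_y}{d\mathbb Q}=-t\psi(s)+\psi'(s)\big(st-\ell(y)\big)+M_t(y).\tag{5}$$
Here $\ell(y)$ counts the responder's answers that contradict $y$. The process $M_t(y)$ is a $\mathbb Q$-martingale. Its increments have variance bounded independently of the policy and the responder.

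Let $s_{\rm hor}<s<1/2$ and let $N$ be large. The $N$-question game is finite and has perfect information, so some responder keeps $L<sN$ against every sequence of questions. Whatever the policy outputs is then wrong for some $y$ with $\ell(y)<sN$. By Chebyshev's inequality, for a suitable constant $C$, all $|M_N(y)|$ are at most $C\sqrt N$ with probability at least $1/2$. Hence
$$\sum_y\mathbb P_y(\text{error})\ge\tfrac12e^{-N\psi(s)-C\sqrt N}.$$
For $s=1/2$ the same bound holds with any responder, since $\psi'(1/2)=0$. This proves the upper bound $\psi(s_{\rm hor})$.

**Why a horizon-free policy must beat a horizon-free liar.** It remains to bound $E_{\rm any}$ when $s_{\rm any}<1/2$. Take $s_{\rm any}<s_0<s<1/2$ and put $\kappa=\psi'(s)(s-s_0)/2>0$.

For any $n$, no questioner keeps $L\ge s_0t$ at all times $t\ge n$. By König's lemma, there is an $n'$ such that none does so throughout $[n,n']$. Some responder can therefore force $L<s_0t$ at a time $t$ in this interval. Use that responder in (5).

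The maximal inequality on dyadic blocks gives
$$\mathbb Q\big(|M_t(y)|>\kappa t\text{ for some }y\text{ and some }t\ge n\big)=O(1/n),$$
uniformly in the responder. Outside this event, there are $t\ge n$ and $y$ such that the output at time $t$ is wrong for $y$ and $d\mathbb P_y/d\mathbb Q\ge e^{-t\psi(s)+\kappa t}$. A union bound gives, for all large $n$,
$$\tfrac12\le\sum_{t\ge n}\sum_y e^{t\psi(s)-\kappa t}\,\mathbb P_y(\text{error at time }t).$$
If the policy had exponent at least $\psi(s)$, the right side would tend to zero. Letting $s\downarrow s_{\rm any}$ completes the proof of Theorem 1. □

## 4 THE ERROR PROBABILITY OF EVERY TOTAL FUNCTION

Let $f$ be a nonconstant function on $\mathcal X$, with any finite range. The *rivals* of $x\in\mathcal X$ are the $y\in\mathcal X$ with $f(y)\ne f(x)$. The rivals of a string outside $\mathcal X$ are all members of $\mathcal X$. A *fractional certificate* at $x$ is a vector $w\in[0,1]^k$ with
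$$\sum_{i:\,y_i\ne x_i}w_i\ge1\quad\text{for every rival }y\text{ of }x.\tag{6}$$
Let $F(x)$ be the least possible weight $\sum_iw_i$. The fractional block sensitivity is $\mathrm{fbs}(f)=\max_{x\in\mathcal X}F(x)$ (Tal, 2013; Gilmer et al., 2016). By linear programming duality, some distribution on the rivals of $x$ changes each coordinate with probability at most $1/F(x)$.

**Theorem 3 (Exact reliability).** *Let $F=\mathrm{fbs}(f)$ and $s=1/(F+1)$. Assume either that $f$ is total, or that $F\ge2$ and $F(x)\le F$ for every $x\notin\mathcal X$.*

*(a) We have $s_{\rm any}=s_{\rm hor}=s$. For every symmetric channel, $-N^{-1}\log R^\star(N)\to\psi(s)=E_{\rm any}$.*

*(b) For bit flips and every $N\ge1$,*
$$-C_\eta\big(k+\log(N+2)\big)\le\log R^\star(N)+N\psi(s)\le C_\eta k^2\log(N+2),$$
*where $C_\eta$ depends only on $\eta$.*

Inverting (b) gives (1).

We first dispose of total functions with $F<2$. Such a function has at most one sensitive coordinate at each input. If an edge of the cube is sensitive, the adjacent parallel edges therefore carry the same two values. Hence $f$ depends on one bit, and $F=1$. Repeating that question gives $s_{\rm any}=1/2$. The optimal risk is that of a majority vote, which lies between $c_\eta\lambda(1/2)^N/(N+1)$ and $\lambda(1/2)^N$. So we may assume $F\ge2$ in the proof of the theorem.

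**Why few optimal liars give a polynomial factor.** The proof of Theorem 1 charged all $2^t$ strings in (4) at the worst rate. A sharper bound requires counting them. Call a questioner *rigid at rate $s$* if there are constants $\varepsilon,B,d>0$ and an integer statistic $H(a)\ge0$ such that
$$L(a)\ge s|a|+\varepsilon H(a)-B,\qquad \#\{a:|a|=t,\ H(a)=h\}\le2^k(t+2)^{d(h+1)}.\tag{7}$$

**Lemma 4 (Rigid questioners).** *If a questioner is rigid at rate $s<1/2$, then under bit flips*
$$\log R^\star(N)\le-N\psi(s)+(B+1)K+(k+1)\log2+(d+1)\log(N+2),$$
*where $K$ is the least multiple of $\omega$ with $e^{\varepsilon K}\ge2(N+2)^d$.*

*Proof.* Group the strings in (4) by $H$. For each $t\le N$, the inner sum is at most $e^{KB}2^k(N+2)^d\sum_{h\ge0}2^{-h}$. There are $N+1$ values of $t$. □

**A rigid questioner.** For every string $x$, fix a fractional certificate $w(x)$ of weight at most $F$. The questioner tries to confirm the certificate of the current majority string, and it repeats any question whose answer disagrees. We call such a run of repeated questions a *dispute*.

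Between disputes, the questioner stores the majority string $x$ and the margin $r_i\ge1$ by which $x_i$ leads on coordinate $i$. Its label $v$ is the value of $f$ at the latest majority string that lay in $\mathcal X$. Until there is one, $v$ is arbitrary. Debts $u_{i,b}$ record how many answers $b$ are still owed on coordinate $i$.

*Table 1: The questioner for Theorem 3. The last three stages repeat. A new epoch opens after initialization and whenever $v$ changes.*

| Stage | Operation |
|---|---|
| Initialize | Ask every coordinate once. |
| Open an epoch | Set all debts to zero. Bank the current margins: $\beta_i=r_i$. |
| Issue | If every $u_{i,x_i}<1$, add $w_i(x)$ to $u_{i,x_i}$ for all $i$. |
| Use the bank | Otherwise take the least $i$ with $u_{i,x_i}\ge1$. If $\beta_i>0$, lower $\beta_i$ and this debt by one, without asking anything. |
| Dispute | If instead $\beta_i=0$, ask $i$ until the margin for $x_i$ reaches $r_i+1$ or $-1$. In the first case, a *confirmation*, raise $r_i$ by one and lower the debt by one. In the second, a *reversal*, flip $x_i$, set $r_i=1$, and update $v$. |

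Every debt stays below $2$. Banks are finite and certificates are nonzero, so the procedure always reaches another question.

**Accounting within an epoch.** Let $m$ be the sum, over coordinates, of the number of minority answers. Then $\ell(y)\ge m$ for every $y$, with equality for the majority string. Between disputes, the number of questions is $t=2m+\|r\|_1$. Let $m_0$ be the value of $m$ when the epoch opens, and let $\Delta$ denote change since then.

Within each dispute, match opposite answers into as many pairs as possible. The unmatched answers are:

- one agreeing answer, in a confirmation;
- $r_i+1\ge2$ disagreeing answers, in a reversal, of which $r_i$ increase $m$;
- at most $r_i$ disagreeing answers, in an unfinished dispute, all of which increase $m$.

Each pair adds one to $m$ and to every $\ell(y)$. Let $D,S,J$ count the pairs, confirmations and reversals in the epoch, and let $U$ count the bank units used. Then
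$$\Delta t=\Delta m+S+D+J,\qquad\Delta m\ge D+J.\tag{8}$$

Fix $y\in\mathcal X$ with $f(y)$ different from the epoch's label, and suppose $n$ certificates have been issued. Paid debt is at most issued debt, so $S+U\le Fn$. Three disjoint sets of answers contribute to $\ell(y)-m_0$.

1. By (6), the debt issued on the $k$ pairs $(i,1-y_i)$ is at least $n$, so at least $n-2k$ of it has been paid. Each payment corresponds to a distinct answer contradicting $y$. That answer is either the unmatched answer of a confirmation or one unit of an opening margin. For the latter, note that a bank is used only before its coordinate is disputed.
2. The matched pairs contribute $D$.
3. Reversals on a coordinate alternate in direction. If there are $J_i$ of them on coordinate $i$, at least $(J_i-1)/2$ leave two or more unmatched answers contradicting $y$. These contribute at least $J-k$ in total.

Thus $\ell(y)-m_0\ge(S+U)/F+D+J-3k$. With $C=3kF$, equation (8) gives
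$$\Delta m+F\big(\ell(y)-m_0\big)\ge\Delta t+(F-1)(D+J)+U-C.\tag{9}$$

**Why the loss does not accumulate across epochs.** The number of epochs can be linear in $t$, so we cannot afford to lose $C$ in each. The bank prevents this.

Consider a completed epoch, and put $\Sigma=(F+1)\Delta m-\Delta t-(F-1)(D+J)$. Apply (9) to the new majority string, which has $\ell=m$ and a different label. This gives the first bound below. The second follows from $\Delta t=2\Delta m+\Delta\|r\|_1$ and (8):
$$\Sigma\ge U-C,\qquad\Sigma\ge-\Delta\|r\|_1.$$
Let $\Theta=\sum_i\min(r_i,C)$. Only disputed coordinates change their margins. Their banks were emptied first, so their opening margins sum to at most $U$. If all of them end with margin at most $C$, then $\Delta\Theta\ge\Delta\|r\|_1$. Otherwise $\Delta\Theta\ge C-U$. In both cases,
$$\Sigma\ge-\Delta\Theta .$$
These bounds telescope, and $0\le\Theta\le kC$.

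Let $H$ be the total of $D+J$ over all epochs so far. Sum over the completed epochs, and add (9) for the current one, using $\Delta m\le\ell(y)-m_0$. Allowing for the $k$ initial questions, every $y\in\mathcal X$ with $f(y)\ne v$ satisfies
$$(F+1)\ell(y)\ge t+(F-1)H-k-(k+1)C.$$
This is the first condition of (7), with $\varepsilon=(F-1)/(F+1)\ge1/3$ and $B=3k(k+1)$. During initialization it holds trivially with $H=0$.

**Counting the answer strings.** After initialization, mark each answer as agreeing or disagreeing with the stored $x_i$. The marks and the first $k$ answers determine the string.

Consider a maximal run of disagreements that is followed by an agreement. Either the run ended in a reversal, or the agreement belongs to the same dispute. In the second case the agreement cannot close the dispute, because the margin before it is below $r_i$. The number of non-closing agreements in a dispute equals its number of pairs. So there are at most $H+1$ runs of disagreements. Specifying their endpoints gives the second condition of (7), with $d=2$.

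Hence $s_{\rm any}\ge s$, and Lemma 4 gives the upper bound in Theorem 3(b).

**A matching lower bound at every budget.** We state the converse in a form that also covers audits.

**Lemma 5 (One input and a late rival).** *Let $f$ be any function, $x\in\mathcal X$, $F>1$ and $s=1/(F+1)$. Suppose a distribution $\mu$ on the rivals of $x$ has $\mu(y_i\ne x_i)\le1/F$ for all $i$. Then $s_{\rm hor}\le s$, and under bit flips, for every $N\ge1$,*
$$R^\star(N)\ge\Big(\frac{1-e^{-\omega(1-2s)}}2\Big)^k\,\frac{e^{-4\omega}}{N+1}\,\lambda(s)^N.$$

*Proof.* In the lie game, answer according to $x$ for $\lceil(1-s)N\rceil$ questions. Averaging over $\mu$ gives a rival $y$ with $\ell(y)\le sN+1$. Answer the remaining questions according to $y$. Then $\ell(x)\le sN$, so $L\le sN+1$.

For bit flips, let $\mathbb Q$ draw every reading of coordinate $i$ from $q_{x_i}$. A reading then agrees with $x_i$ with probability $\pi$, where $\pi/(1-\pi)=e^{\omega(1-2s)}$. Put $\theta=2\pi-1$. Let $r_i$ be the number of agreements minus disagreements on coordinate $i$, and define
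$$G=\min_{y\in\operatorname{supp}\mu}\ \sum_{i:\,y_i\ne x_i}r_i.$$
Let $\tau$ be the first $t\le N$ with $G\ge\theta(N-t)$. Let $\mathcal E$ be the event that $\tau$ exists and all $r_i\ge0$ at time $\tau$. Generate the readings of each coordinate in advance. Then $\mathcal E$ occurs whenever none of the $k$ independent walks ever becomes negative, so $\mathbb Q(\mathcal E)\ge(1-e^{-\omega(1-2s)})^k$.

On $\mathcal E$, put $n=N-\tau$ and let $y$ attain $G$ at time $\tau$. Since $G$ starts at zero and moves by at most one per reading, $\theta n\le G\le\theta n+2$. Averaging over $\mu$ gives $\sum_ir_i\ge FG$. By (3) and $sF=1-s$, at time $\tau$,
$$\frac{d\mathbb P_x}{d\mathbb Q}\ge\lambda^\tau e^{\omega(1-s)G},\qquad\frac{d\mathbb P_y}{d\mathbb Q}\ge\lambda^\tau e^{-\omega sG}.$$

Under $x$ or $y$, the remaining readings can be simulated from $n$ noisy copies of the bit that indicates $y$. No output is correct for both inputs. Let $j$ count the copies favoring $y$. Using (3) again, the sum of the two conditional errors, weighted by the densities above, is at least
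$$\lambda^N\sum_{j}\binom nj\pi^j(1-\pi)^{n-j}\min\big\{e^{\omega(1-s)(G-2j+n)},\ e^{\omega s(2j-n-G)}\big\}.$$
Keep only a mode $j$ of this binomial law. It has mass at least $1/(N+1)$ and satisfies $|2j-n-G|\le4$. Integrating over $\mathcal E$ bounds the sum of the error probabilities of at most $2^k$ inputs, which proves the lemma. □

Apply Lemma 5 at an input attaining $\mathrm{fbs}(f)$. Since $1-2s\ge1/3$, it gives the lower bound in (b). It also gives $s_{\rm hor}\le s$, so Theorem 1 yields (a). This proves Theorem 3. □

## 5 THE COST OF PAIRED-ONLY RECORDS FOR EVERY FINITE CLASS

We recall the audit model of Anonymous (2027). There are $k$ query types. The designated rule has signature $\mathbf 0\in\{0,1\}^k$. Each of finitely many alternatives has a nonzero signature $z$, and all signatures vanish on a common control query. A raw response is a signature bit flipped with probability $\eta$. The auditor makes $N$ adaptive acquisitions, at least one of them a control, and decides whether the rule is the designated one.

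A *paired-only* auditor sees only XORs of acquired responses. An auditor who keeps one reference response can reconstruct all raw responses. Denote the two minimax risks by $R^\star_{\rm pair}(N)$ and $R^\star_{\rm keep}(N)$.

Let $F_{\rm keep}$ be the least weight of a vector $w\ge0$ with $\sum_{i:z_i=1}w_i\ge1$ for every alternative $z$. Let $F_{\rm pair}$ be the least weight when $\sum_{i:z_i=0}w_i\ge1$ is also required. Then $F_{\rm pair}\ge2$. These numbers are the reciprocals of the margins $\gamma_0$ and $\gamma_\pm$ in Appendix D.1 of that paper, where the corresponding fixed-design exponents are shown to be $\psi(1/2)/F_{\rm keep}$ and $\psi(1/2)/F_{\rm pair}$.

**Theorem 6 (Adaptive audits).** *For a fixed class, fixed $\eta\in(0,1/2)$ and $j\in\{{\rm keep},{\rm pair}\}$,*
$$\log R^\star_j(N)=-N\psi\Big(\frac1{F_j+1}\Big)+O(\log N).$$
*The ratio of the retained-reference exponent to the paired-only exponent lies between $1$ and $(F_{\rm keep}+2)/(F_{\rm keep}+1)\le3/2$.*

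**Reducing both audits to functions.** With raw responses, the audit separates $\mathbf 0$ from the alternative signatures. The compulsory control costs at most one reading.

For paired-only records we use the virtual-star reduction of Anonymous (2027). Every released XOR is a function of the differences from the first response $X_1$. Given signature $z$ and $X_1=b$, these differences are independent noisy readings of $z\oplus b\mathbf 1$. Consider the function that separates $\{\mathbf 0,\mathbf 1\}$ from the alternative signatures and their complements, and let $R^\star$ be its minimax risk. Each value of $X_1$ has probability at least $\eta$, so
$$\eta R^\star(N-1)\le R^\star_{\rm pair}(N)\le R^\star(N-1).$$

For either function, put $F=F_j$ and let $w$ attain it. If $F=1$, one query separates all alternatives and a majority vote is optimal. Otherwise Lemma 5 at $x=\mathbf 0$ gives the lower bound on risk. These functions need not satisfy the assumption of Theorem 3, so we construct rigid questioners directly.

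**Confirming a constant string.** Fix a bit $b$. A confirmation of coordinate $i$ now asks it until the answers $b$ lead by one within that dispute. There are no reversals. In round $n$, bring the number of confirmations of each coordinate $i$ up to $\lfloor nw_i\rfloor$.

Suppose this routine has produced $S$ confirmations, $D$ pairs, and $g$ unmatched answers in the current dispute. Then $\Delta t=S+2D+g$ and $\Delta\ell(b\mathbf 1)=D+g$. In round $n$ we have $S\le nF$, and every rival $y$ of $b\mathbf 1$ has $\Delta\ell(y)\ge n-1-k+D$. Therefore
$$\Delta\ell(b\mathbf 1)+F\Delta\ell(y)\ge\Delta t+(F-1)D-F(k+1).\tag{10}$$
As before, there are at most $D+1$ runs of disagreements. For a two-valued function, $L$ is the larger of the two class minima of $\ell$. So the routine with $b=0$ and $H=D$ is rigid at rate $1/(F+1)$ for the raw audit.

**Handling the unknown orientation.** For the paired-only function, call a time a *tie* if equally many zeros and ones have been answered in total. Time zero is a tie. At every tie, restart the following steps.

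1. Ask coordinate $1$, and call the answer $b$.
2. While some coordinate has received more answers $1-b$ than $b$, ask the first such coordinate.
3. Run the confirmation routine for $b$.

Let $t_0$ be the latest tie, and let $m_0$ be the value of $m$ at that time. Afterwards, $b\mathbf 1$ is the less contradicted constant string. Since $F\ge2$ and $\ell(b\mathbf 1)=t_0/2$, the quantity
$$\Phi=m+F\ell(b\mathbf 1)-t$$
is at least $m_0-1$ both at the tie and after step 1. In step 2, an answer $b$ raises $m$ and leaves $\Phi$ unchanged. An answer $1-b$ raises $\Phi$ by $F-1\ge1$. Let $J$ count answers of the second kind. Since $L\ge\ell(b\mathbf 1)\ge m$, up to the end of step 2 we have
$$(F+1)L\ge t+m_0+J-1.$$
When step 2 ends, $\ell(b\mathbf 1)=m\le\ell(y)$ for every $y$. Adding (10) gives, at all times,
$$(F+1)L\ge t+H-1-F(k+1),\qquad H=m_0+J+D.$$

It remains to count strings. Up to time $t_0$, at most $2m_0$ answers differ from the previous answer on the same coordinate. The whole string is determined by $t_0$, the first answer on each coordinate, the times of those changes, the bit $b$, the $J$ exceptional times in step 2, and the endpoints of at most $D+1$ runs in step 3. This gives (7) with $d=5$. Lemma 4 now yields both upper bounds on risk.

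Finally, adding unit weight on the control shows that $F_{\rm keep}\le F_{\rm pair}\le F_{\rm keep}+1$. The bound on the ratio follows because $\psi$ is increasing on $(0,1/2]$ and $\psi(s)/s$ is decreasing. □

## 6 WORKED CASES AND A COUNTEREXAMPLE

*Table 2: Exact exponents from Theorem 3.*

| Problem | $\mathrm{fbs}$ | Exponent |
|---|---|---|
| Parity or OR of $k$ bits | $k$ | $\psi(1/(k+1))$ |
| Majority of $2j-1$ bits | $j$ | $\psi(1/(j+1))$ |
| Recursive ternary majority of depth $d$ | $2^d$ | $\psi(1/(2^d+1))$ |
| Sorting, or selecting any given rank, among $n\ge4$ distinct items | $n-1$ | $\psi(1/n)$ |

In the first three rows, sensitivity and certificate complexity coincide, and fbs lies between them.

In the last row, the coordinates are pairwise comparisons. A string outside the domain contains a directed triangle, which is a certificate of weight $3\le n-1$. Adjacent comparisons certify a sorted order, and adjacent swaps change $n-1$ distinct coordinates. Comparing the selected item with all others certifies its rank. Moving any other item just across it changes the output, and these $n-1$ moves reverse disjoint sets of comparisons. Thus finding the maximum, finding the median and sorting all have the same exponent.

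The next example shows that equality of the two thresholds does not extend to all total problems.

**Proposition 7 (Knowing the budget can help).** *There is a total search problem on $75$ bits with $s_{\rm any}\le6/175<1/29\le s_{\rm hor}$. Under bit flips with sufficiently small $\eta$, it has $\liminf_N-N^{-1}\log R^\star(N)>E_{\rm any}$.*

*Proof.* Split the coordinates into blocks $I_1,I_2,I_3$, each of size $M=25$. The outputs are the following statements, and an output is correct when it is true:

- $\mathsf A$: there is at most one $1$ in $I_1\cup I_2$;
- $\mathsf B_j$, for $j\in I_2\cup I_3$: $x_j=1$;
- $\mathsf C_i$, for $i\in I_1$: $x_i=1$ and $x$ vanishes on $I_3$.

Every input makes at least one statement true.

*Known horizon.* Fix an even target $g$ for $L$. A dispute asks one coordinate until zeros lead by one, or until ones lead by $g$, in which case it fails. A round on a block holds one dispute per coordinate. Stop as soon as $g$ matched pairs have accumulated, since then $L\ge g$.

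Run $g/2$ rounds on $I_1$ and then $g/2$ rounds on $I_2$. If none fails, $\mathsf A$ gives $L\ge g$. If $i\in I_1$ fails in round $a+1$, switch to running $g-a$ rounds on $I_3$. If none of those fails, $\mathsf C_i$ gives $L\ge g$. A failure at any $j\in I_2\cup I_3$ gives $L\ge g$ through $\mathsf B_j$.

There are at most $M(g+1)$ confirmations, $2g$ paired answers and $2g$ other answers. So $(M+4)g+M$ questions suffice, and $s_{\rm hor}\ge1/29$.

*Unknown horizon.* Suppose a questioner has $L\ge st$ for all large $t$, with $s>6/(7M)$. Take $t_0$ large and put $g=st_0$, so that $t_0<7Mg/6$.

Answer zero to the first $t_0$ questions. Only $\mathsf A$ is correct for $\mathbf 0$, so it must attain $L\ge g$. Hence any two coordinates of $I_1\cup I_2$ have together been asked at least $g$ times. Each of these two blocks has therefore received at least $Mg/2$ questions. It follows that some $i\in I_1$ has been asked only $a<2g/3$ times.

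Answer the next $t_0$ questions according to the unit vector $\mathbf e_i$. Now $L\ge2g>\ell(\mathbf e_i)=a$, so the maximizing output is $\mathsf A$ or $\mathsf C_i$. For $j\ne i$, the count $\ell(\mathbf e_i+\mathbf e_j)$ equals $a$ plus the number of questions on $j$. Output $\mathsf A$ therefore needs more than $4g/3$ questions on each of $2M-1$ coordinates. Output $\mathsf C_i$ needs more than $4g/3$ on each coordinate of $I_3$, besides the $Mg$ already spent elsewhere. Both totals exceed $7Mg/3>2t_0$, a contradiction.

*Random noise.* Run the known-horizon questioner directly on the readings. It errs only if at least $g$ readings are flipped, which has probability at most $2^N\eta^g$. Its exponent is thus at least $\frac1{29}\log(1/\eta)-\log2$. Theorem 1 gives $E_{\rm any}\le\frac6{175}\log(1/\eta)+\log2$, which is smaller for small $\eta$. □

## 7 RELATION TO THE CLOSEST WORK

**Audits and feedback coding.** Anonymous (2027) solves the audit with one alternative, where $F_{\rm pair}=2$. That solution gives an exactly optimal policy at every budget, which is stronger than Theorem 6 in that case. The audit model, its two margins and the virtual-star reduction are taken from that paper. Berlekamp (1964) obtained both the lie threshold $1/3$ and the exponent $\psi(1/3)$ for zero-rate feedback coding, where all yes–no questions are allowed; see also Burnashev (2022). Theorem 1 turns that correspondence into a law for arbitrary questions and outputs. Converses by exponential tilting are classical (Shannon et al., 1967).

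**Controlled sensing.** Nitinawarat et al. (2013) give upper and lower bounds on the adaptive exponent, which need not match even for three hypotheses. Komiyama et al. (2022) characterize fixed-budget exponents through a limit of multistage games. Vijayan (2025) identifies that limit with the solution of a Hamilton–Jacobi–Isaacs equation having one state variable per hypothesis. These characterizations allow more general observations than ours. They do not evaluate the exponent for a general function, which has $2^k$ hypotheses, and they do not give polynomial precision.

**Noisy computation.** Following Feige et al. (1994), most work fixes a family of functions and lets the number of bits grow. Sharp constants are known for sorting (Gu & Xu, 2023), OR and MAX (Zhu et al., 2023), and thresholds (Gu et al., 2025). Gu et al. (2026) give general lower bounds. For OR, Zhu et al. obtain expected cost $(1+o(1))k\log(1/\delta)/\psi'(0)$, which agrees with the coefficient in (1) as $k\to\infty$. Sequential tests (Wald, 1945) are a standard subroutine in this literature. Fractional block sensitivity is known to lower-bound noisy query cost up to a constant factor (Ben-David & Blais, 2020), and it also yields noisy quantum lower bounds (Agarwal et al., 2026). Theorem 3 shows that it determines the classical fixed-budget exponent of a total function exactly.

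**Questions with lies.** Pelc (2002) surveys Rényi–Ulam games. Lie thresholds for searching a number are studied by Dhagat et al. (1992) and Spencer & Winkler (1992). Ravikumar et al. (1987) solve maximum finding with lies exactly. For general Boolean functions, Kenyon & Yao (1990) bound the cost of each lie, up to constant factors, by the sizes of minterms and maxterms; see also Kenyon & King (1994). Verifying a certificate of the current candidate comes from that line of work. The additional property needed here is rigidity, which limits how many responders come close to the threshold.

## 8 INTERPRETATION AND LIMITS

Under symmetric noise, horizon-free reliability separates into two independent parts. The problem supplies one number, its lie threshold, and the channel supplies one curve, $\psi$. The paired-only audit and three-message coding share an exponent because they share that number.

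For a total function, the denominator $F+1$ has a direct reading. Building one unit of evidence against every rival takes $F$ readings. A late reversal on one rival takes one more. Adaptivity cannot remove this last unit when the budget is fixed.

The results require independent readings through a common symmetric channel. Polynomial precision is proved only for bit flips, and we do not identify the degree of the polynomial. The policy attaining that precision uses $N$ and $\eta$ to choose $K$. Horizon-free policies are shown only to approach the optimal exponent. The upper bound in Theorem 3(b) is informative when $N\psi(s)$ is large compared with $k^2\log N$, so it does not settle constant-error complexity. Running the questioner requires fractional certificates, which may be hard to compute.

For general search problems, Theorem 1 reduces $E_{\rm any}$ to the lie game but does not solve that game. When the two thresholds differ, it only brackets the exponent with a known budget.
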